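\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Real zeros on random flat tori]{Real zeros of the Epstein zeta function of random flat tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Epstein zeta function, Riesz energy, Random lattices, Persistence exponent, Poisson approximation}

\begin{abstract}
Let $N$ be the number of zeros in $(0,d)$ of the Epstein zeta function of a Haar random lattice of co-volume one in $\R^d$. We show that, as $d\to\infty$, $N/\log d\to 1/\pi$ in probability and $\P(N=0)=d^{-3/8+o(1)}$. More generally, we find the decay exponent of $\E z^N$ for each fixed $0\le z<1$.
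\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to count the real zeros of the Epstein zeta function $\zeta_\Lambda(s)$ of a random flat torus $\R^d/\Lambda$ of large dimension. All lattices have co-volume one. For $0<s<d$, the value $\zeta_\Lambda(s)$ bounds from above the constant $C_{s,d}$ in the second term of the minimal periodic Riesz energy, \cite{HSSS}, and its average over all lattices is zero.

In \cite{MOC}, Marzo and Ortega-Cerd\`a use a determinantal process to get a bound for $C_{s,d}$ which is negative in the whole range $0<s<d$. They point out that the explicitly known lattices of large dimension cannot do this, because their zeta functions have real zeros. Sarnak and Str\"ombergsson \cite{SS06} had asked whether any lattice of large dimension can. Here we determine how rare such lattices are: their Haar measure is $d^{-3/8+o(1)}$ as $d\to\infty$, while a typical lattice has about $\frac1\pi\log d$ zeros in $(0,d)$. More generally, for fixed $0\le z<1$, the number $N(\Lambda)$ of these zeros satisfies
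\begin{equation}\label{gamma}
\E\, z^{N(\Lambda)}=d^{-\gamma(z)+o(1)},\qquad
\gamma(z)=\frac{2}{\pi^2}\Big(\arccos\frac{z}{\sqrt2}\Big)^2-\frac18 .
\end{equation}

To see events of probability $d^{-3/8}$ one needs a limit theorem with a smaller error, valid for exponentially many vectors of the lattice and of its dual at the same time. We prove one, for smooth statistics of the lengths, in Section \ref{sec2}. The zeros are studied in Section \ref{sec3}.

Throughout, $d$ is large and $\ell=\log d$. The letters $c,C$ denote positive constants, which are absolute unless a subscript says otherwise.

\subsection{Epstein zeta function}

For $s>d$ let $\zeta_\Lambda(s)=\sum_{v\in\Lambda\setminus\{0\}}|v|^{-s}$. We split $\pi^{-s/2}\Gamma(\frac s2)|v|^{-s}=g_s(v)+h_s(v)$, where
\[
g_s(v)=\int_1^\infty e^{-\pi t|v|^2}t^{\frac s2-1}dt,\qquad h_s(v)=\int_0^1 e^{-\pi t|v|^2}t^{\frac s2-1}dt .
\]
If $\Lambda^*$ is the dual lattice, the analytic continuation is given by
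\begin{equation}\label{ewald}
\pi^{-s/2}\Gamma(\tfrac s2)\zeta_\Lambda(s)=\sum_{v\in\Lambda\setminus\{0\}}g_s(v)-\frac{2}{d-s}+\sum_{w\in\Lambda^*\setminus\{0\}}g_{d-s}(w)-\frac2s .
\end{equation}
For $0<\Re s<d$ the two fractions are $\int g_s$ and $\int g_{d-s}$. The right hand side is invariant under $(\Lambda,s)\mapsto(\Lambda^*,d-s)$. We count the zeros with multiplicity. Since $\zeta_\Lambda(0)=-1$, we have $N(\Lambda)=0$ exactly when $\zeta_\Lambda<0$ on $(0,d)$.

\subsection{Random lattices}

From now on $\Lambda$ is drawn from the invariant probability measure on $SL_d(\R)/SL_d(\Z)$. The lattices $\Lambda_+=\Lambda$ and $\Lambda_-=\Lambda^*$ have the same law. For an even integrable function $f$ put
\[
\widetilde f(\Lambda)=\sum_{v\in\Lambda\setminus\{0\}}f(v)-\int_{\R^d}f .
\]
Siegel's formula says that $\E\widetilde f=0$. Rogers' formula \cite{Rog,Sch} says that, for $k<d$ and bounded $f_i$ with compact support,
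\begin{equation}\label{rogers}
\E\prod_{i=1}^k\sum_{v\in\Lambda\setminus\{0\}}f_i(v)=\sum_V I(V),\qquad I(V)=\int_{\R^{d\times\dim V}}\prod_{i=1}^k f_i(Xb_i)\,dX,
\end{equation}
with absolute convergence. Here $V$ runs over the subspaces of $\Q^k$ not contained in a coordinate hyperplane, and $b_1,\dots,b_k$ are the columns of a matrix whose rows are a basis of $V\cap\Z^k$. The case $k=2$ gives
\begin{equation}\label{var}
\E|\widetilde f|^2\le3\|f\|_2^2,
\end{equation}
so $\widetilde f$ is defined by continuity for all even $f\in L^2$. With $\hat f(\xi)=\int f(v)e^{-2\pi i\langle v,\xi\rangle}dv$, Poisson summation reads $\widetilde f(\Lambda^*)=\widetilde{\hat f}(\Lambda)$.

\subsection{Gaussian power series}

Let $Y$ be the centered stationary Gaussian process with covariance $\sech(t-t')$. Up to a positive factor, it is the power series with independent standard Gaussian coefficients evaluated at $\tanh t$. Let $\nu(\tau)$ be its number of zeros in $[0,\tau]$. Rice's formula and the ergodic theorem give $\nu(\tau)/\tau\to1/\pi$.

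The zeros of $Y$ form a Pfaffian process, \cite{MS}. By the work of FitzGerald, Tribe and Zaboronski \cite[Theorem 1 and Section 3.1]{FTZ}, applied with $\rho=\pi^{-1}\sech$ and $p=(1-z)/2$,
\begin{equation}\label{ftz}
\E\, z^{\nu(\tau)}=\exp\big(-\gamma(z)\tau+O_z(1)\big),\qquad 0\le z<1,\quad \tau\ge0,
\end{equation}
where $0^0=1$. See also Poplavskyi and Schehr \cite{PS}. The function $\gamma$ was found by Derrida, Hakim and Pasquier \cite{DHP} in the study of the Potts model.

\subsection{Some known results about lattices of large dimension}

Terras \cite{Ter} proved that a short enough vector forces a real zero. S\"odergren \cite{So13} found the limit law of $\zeta_\Lambda(\delta d)$ for $\delta$ in compact subsets of $(\frac12,1)$, and deduced that $\P(N=0)\to0$, without a rate.

That work rests on the Poisson limit for the lengths in balls of bounded volume, \cite{So11}, which holds jointly for $\Lambda$ and $\Lambda^*$, \cite{SS22}. For a single lattice, Klartag \cite{Kl26} has an approximation in total variation in sets of volume at most $cd$, and Str\"ombergsson and S\"odergren \cite{SS19} have a central limit theorem for subexponential volumes. The values of $\zeta_\Lambda$ near $d/2$ depend on volumes up to about $(e/2)^{d/2}$.

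Our approximation uses the generator form of Stein's method, \cite{Bar}, with the Laplacian, as Meckes \cite{Mec} did for eigenfunctions. Brownian deformations of lattices were used by Klartag \cite{Kl25} for sphere packing. The passage to $Y$ through strong approximation follows the work of Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} on random polynomials.

\section{Lengths in a lattice and in its dual}\label{sec2}

Let $u(v)$ be the logarithm of the volume of the ball of radius $|v|$. The map $u$ sends Lebesgue measure to $e^udu$. Let $T$ be its value at $|v|^2=d/4\pi$, and let $U=T-\sqrt d$. By Stirling's formula,
\[
e^T\le(e/2)^{d/2},\qquad U-1\ge d/7 .
\]
Let $\Pi_\pm$ be the set of pairs $\{v,-v\}$ of non-zero vectors of $\Lambda_\pm$, and let $\omega_\pm$ be the configuration $\{u(p):p\in\Pi_\pm\}$. We compare $\omega_+,\omega_-$ with two independent Poisson processes $\cP_+,\cP_-$ on $\R$ of intensity $\frac12e^udu$. For a configuration $\omega$ we write
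\[
S_\omega(f)=2\sum_{u\in\omega}f(u)-\int_\R f(u)e^udu,
\]
so that $S_{\omega_\pm}(f)=\widetilde{f\circ u}(\Lambda_\pm)$.

\begin{definition}
A test function is a smooth real function $f$ supported in $[-2\ell,U]$ such that
$\|f\|_H^2=\int(|f|^2+|f'|^2+|f''|^2)e^udu\le1$.
\end{definition}

\begin{theorem}\label{poisson}
Let $f_1,\dots,f_n$ be test functions and let
\[
X=(S_{\omega_+}(f_i),S_{\omega_-}(f_i))_{i\le n},\qquad X'=(S_{\cP_+}(f_i),S_{\cP_-}(f_i))_{i\le n}.
\]
Then, for $\phi\in C^2(\R^{2n})$ with bounded first and second derivatives,
\[
|\E\phi(X)-\E\phi(X')|\le C\,\frac{\log d}{d}\Big(\sum_i\|\partial_i\phi\|_\infty+\sum_{i,j}\|\partial_{ij}\phi\|_\infty\Big).
\]
\end{theorem}

\begin{remark}
The radius $\sqrt{d/4\pi}$ is a natural barrier for independence. The $L^2$ mass of $e^{-\pi|v|^2}$ concentrates there, and this function has the same sum over $\Lambda$ and over $\Lambda^*$.
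\end{remark}

The proof uses only four moments, which we compute first. We need Beckner's inequality \cite{Bec},
\begin{equation}\label{beckner}
\|\hat f\|_4\le(16/27)^{d/8}\|f\|_{4/3}.
\end{equation}

\begin{proposition}\label{cumulants}
Let $f_1,\dots,f_k$ be even real functions on $\R^d$ with $\|f_i\|_2+\|f_i\|_4+\|\hat f_i\|_4\le1$. Up to $O(e^{-cd})$, the joint cumulant of $\widetilde f_1,\dots,\widetilde f_k$ equals $2\int f_1f_2$ if $k=2$, and
\[
2^{k-1}\Big(\int f_1\cdots f_k+\int\hat f_1\cdots\hat f_k\Big)\quad\text{if } k=3,4 .
\]
\end{proposition}

\begin{proof}
Smooth functions with compact support and zero integral are dense for the norm in the statement: mollify, truncate, and subtract a very wide bump. For such functions, the case $k=4$ shows that $f\mapsto\widetilde f$ is bounded into $L^4$. So we may assume that the $f_i$ are of this type and apply \eqref{rogers}.

If $V$ contains a coordinate vector then $I(V)=0$, and we discard these subspaces. The remaining lines and hyperplanes are $\Q a$ and $a^\perp$, with $a\in\Z^k$ primitive and all $a_i\ne0$. For them,
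\[
I(\Q a)=\int\prod_i f_i(a_iv)\,dv,\qquad I(a^\perp)=\int\prod_i\hat f_i(a_i\xi)\,d\xi .
\]
By H\"older's inequality both are bounded by $\prod|a_i|^{-d/k}$. The $2^{k-1}$ classes $\pm a$ with all $|a_i|=1$ give the stated terms, and the others add up to $O(2^{-d/4})$. For $k=2$, lines and hyperplanes coincide.

It remains to see that, for $k=4$, the planes give the three products of covariances. A plane is determined by its Pl\"ucker coordinates $p_{ij}=\det(b_i,b_j)$. Suppose that none of them vanishes. The Cauchy--Schwarz inequality gives $|I(V)|\le|p_{12}p_{34}|^{-d/2}$, and likewise for the other two pairings. Hence $|I(V)|\le\prod_{i<j}|p_{ij}|^{-d/6}$. Since $p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=0$, some $p_{ij}$ is even, and these planes contribute $O(2^{-d/6})$.

Suppose now that, say, $p_{12}=0$. Then $V\cap\Z^4$ has a basis $(a_1,a_2,*,*)$, $(0,0,a_3,a_4)$, with all $a_i\neq0$. Integrating first in the second variable,
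\[
I(V)=\int f_1(a_1v)f_2(a_2v)\,\hat J(p_{34}v)\,dv,\qquad J(\xi)=\hat f_3(a_4\xi)\hat f_4(a_3\xi).
\]
The plane is determined by the $a_i$ and $p_{34}$. If $p_{34}\ne0$, we use H\"older's inequality, \eqref{beckner}, and $\|f_i\|_{8/3},\|\hat f_i\|_{8/3}\le1$ to get
\[
|I(V)|\le(16/27)^{d/8}|p_{34}|^{-d/4}\prod_i|a_i|^{-3d/8}.
\]
These terms add up to $O(e^{-cd})$. If $p_{34}=0$, then $|I(V)|\le\prod|a_i|^{-d/2}$. The four planes with all $|a_i|=1$ give $4\int f_1f_2\int f_3f_4$, and the rest give $O(2^{-d/2})$.
\end{proof}

We call an even real function $g$ on $\R^d$ \emph{admissible} if
\[
|g|\le d^{O(1)}\min\big(1,\,e^{-u/2},\,e^{-u/2-(u-U)}\big).
\]

\begin{proposition}\label{moments}
Consider at most four sums $\sum_{p\in\Pi_\pm}g(p)$, with any choice of signs and of admissible functions $g$. Their joint cumulant changes by $O(e^{-cd^{1/4}})$ if $\Pi_+,\Pi_-$ are replaced by independent Poisson processes of unit intensity on a half-space.
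\end{proposition}

\begin{proof}
The means agree by Siegel's formula. For the Poisson processes, the joint cumulant of $k$ doubled sums is $2^{k-1}\int g_1\cdots g_k$ if all the signs agree, and zero otherwise. For the lattices we apply Proposition \ref{cumulants}, with $f_i=g_i$ or $f_i=\hat g_i$ according to the sign. We have $\|g\|_2+\|g\|_4\le d^{O(1)}$, and \eqref{beckner} gives
\[
\|\hat g\|_4^4\le d^{O(1)}(16/27)^{d/2}e^U\le d^{O(1)}(8e/27)^{d/2}.
\]
This is exponentially small, and by interpolation so is $\|\hat g\|_3$. H\"older's inequality settles the orders three and four.

For order two we must bound $\int g_1\hat g_2$. Let $B$ be the ball $\{u\le T-\sqrt d/2\}$. Outside $B$, an admissible function has $L^2$ norm $O(e^{-c\sqrt d})$. The radius $R$ of $B$ satisfies $4\pi R^2\le d(1-a^2)$, with $a^2=1/(2\sqrt d)$.

Let $\mathcal F$ be the Fourier transform, let $M$ be multiplication by $e^{-\pi a|v|^2}$, and let $b=\sqrt{1+a^2}$. The operator $(M\mathcal FM)^*M\mathcal FM$ has a positive kernel and the positive eigenfunction $e^{-\pi b|v|^2}$, with eigenvalue $(a+b)^{-d}$. By Schur's test this eigenvalue is its norm. As $\log(a+b)\ge a-a^3/6$,
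\[
\|1_B\mathcal F1_B\|\le e^{2\pi aR^2}(a+b)^{-d/2}\le e^{-5da^3/12}\le e^{-cd^{1/4}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
We let the points of $\omega_\pm$ diffuse independently. This hardly changes $\E\phi$, and after time $8\ell$ the result is almost Poisson. We normalize $\phi$ so that the bracket in the statement equals one.

Let $p$ run over the disjoint union of $\Pi_+$ and $\Pi_-$, with sign $\varepsilon_p=\pm1$ and direction $\theta_p$. Given independent Brownian motions $\beta_p$, put $u_p(t)=u(p)+t+\sqrt2\beta_p(t)$. The corresponding semigroup $P_t$ has generator $\partial^2+\partial$. It preserves $e^udu$, and it is self-adjoint in $L^2(e^udu)$ with norm $e^{-t/4}$.

Let $X_t$ be the vector $X$ computed with the points $u_p(t)$. Up to a constant, $X_t=\sum_p\mathbf f_p(u_p(t))$, where the entries of $\mathbf f_p$ are $2f_i$ or $0$. By \eqref{var}, the number of points that visit $(-\infty,U+1]$ in a bounded time has finite second moment. This justifies the differentiations below. By It\^o's formula,
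\begin{equation}\label{ito}
\frac{d}{dt}\E\phi(X_t)=\E\sum_p\big[\nabla\phi\cdot(\mathbf f_p''+\mathbf f_p')+\nabla^2\phi(\mathbf f_p',\mathbf f_p')\big].
\end{equation}

Let $A$ run over an orthonormal basis of the symmetric matrices of trace zero, a space of dimension $n_2=(d-1)(d+2)/2$. The law of $X_t$ does not change if we replace $\Lambda_\pm$ by $e^{\pm\tau A}\Lambda_\pm$, each vector keeping its Brownian motion. At $\tau=0$,
\[
\partial_\tau u_p=\varepsilon_pd\,\langle A\theta_p,\theta_p\rangle,\qquad
\partial_\tau^2u_p=2d\big(|A\theta_p|^2-\langle A\theta_p,\theta_p\rangle^2\big).
\]
Summing over $A$ gives $\sum_A\partial^2_\tau u_p=d(d-1)$ and
\[
\sum_A\partial_\tau u_p\,\partial_\tau u_q=d(d-1)\varepsilon_p\varepsilon_qK(p,q),\qquad K(p,q)=\frac{d\langle\theta_p,\theta_q\rangle^2-1}{d-1}.
\]
Now we differentiate $\E\phi(X_t)$ twice in $\tau$ and sum over $A$. The result is zero. Since $K(p,p)=1$, comparison with \eqref{ito} yields
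\begin{equation}\label{stein}
\frac{d}{dt}\E\phi(X_t)=-\E\sum_{p\ne q}\varepsilon_p\varepsilon_qK(p,q)\,\nabla^2\phi(\mathbf f_p',\mathbf f_q').
\end{equation}

We claim that $\E Q^2\le C/d^2$ for $t\le8\ell$, where
\[
Q=\sum_{p\ne q}K(p,q)f_i'(u_p(t))f_j'(u_q(t))
\]
and each of $p,q$ runs over one of the sets $\Pi_\pm$. We have $K(p,q)=\sum_Ak_A(p)k_A(q)$, where the $k_A$ are spherical harmonics of degree two and $|k_A|\le1$. Hence
\[
Q=\sum_A\Big[\sum_p\alpha_A(p)\sum_q\alpha'_A(q)-\sum_p\alpha_A(p)\alpha'_A(p)\Big],
\]
with $\alpha_A(p)=k_A(p)f_i'(u_p(t))$ and $\alpha'_A(q)=k_A(q)f_j'(u_q(t))$. The last sum is absent if the two sets are different.

Given $\Lambda$, these sums have independent terms. Expanding moments in cumulants, $\E[Q^2\,|\,\Lambda]$ is a combination, with bounded coefficients, of $O(d^4)$ products of at most four sums $\sum_{p\in\Pi_\pm}g(p)$. Each $g(p)$ is a product of moments, with respect to $\beta_p$, of the variables $\alpha_A(p),\alpha'_A(p)$.

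These functions $g$ are admissible, because $|f_i'|\le Ce^{-u/2}1_{[-2\ell,U]}$ and $P_te^{-\lambda u}=e^{(\lambda^2-\lambda)t}e^{-\lambda u}$. If $g$ involves only one factor, then $\int g=0$. Otherwise $\int|g|\le d^{O(1)}$, by the Cauchy--Schwarz inequality. So, by Proposition \ref{moments}, we may compute $\E Q^2$ with Poisson processes, at a cost $O(e^{-cd^{1/4}})$. In that case every term in which some point appears only once vanishes, since $K$ has mean zero in each variable. As the mean of $K^2$ is $1/n_2$, what is left is at most $Cn_2^{-1}\|f_i\|_H^2\|f_j\|_H^2$. This proves the claim, and \eqref{stein} gives
\[
|\E\phi(X)-\E\phi(X_{8\ell})|\le C\ell/d .
\]

Finally, let $t=8\ell$ and condition on $\Lambda$. We replace each term $\mathbf f_p(u_p(t))$ by the sum of a Poisson number, with mean one, of independent copies. If $\Delta_p\phi=\E\phi(\cdot+\mathbf f_p(u_p(t)))-\phi$, this changes the operator $1+\Delta_p$ into $e^{\Delta_p}$, and the error is at most $\frac12\|\Delta_p^2\phi\|_\infty$. By Siegel's formula, the mean of the total error is at most
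\[
C\max_i\|P_t|f_i|\|^2_{L^2(e^udu)}\le Ce^{-t/2}.
\]
We now have two conditionally independent Poisson processes, with intensities $\mu_\pm(y)=\sum_{p\in\Pi_\pm}P_t(u(p),y)$, where $P_t(u,y)$ is the transition density. The mean of $\mu_\pm(y)$ is $\frac12e^y$, and by \eqref{var} its variance is at most $e^yP_{2t}(y,y)\le e^{y-t/2}$. We couple these processes with $\cP_\pm$ so that the symmetric differences have intensities $|\mu_\pm-\frac12e^y|$. This costs at most
\[
Ce^{-t/4}\max_i\int|f_i(y)|e^{y/2}dy\le Cd^{-3/2}.\qedhere
\]
\end{proof}

\section{Real zeros}\label{sec3}

We can now state the main result.

\begin{theorem}\label{main}
Let $\Lambda\subset\R^d$ be a Haar random lattice of co-volume one and let $d\to\infty$. Then $N(\Lambda)/\log d\to1/\pi$ in probability, and \eqref{gamma} holds for every fixed $0\le z<1$. In particular,
\[
\P\big(\zeta_\Lambda(s)<0\ \text{for all }0<s<d\big)=d^{-3/8+o(1)}.
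\]
\end{theorem}

We write $s=d(\frac12+x)$, and $r$ for the radius of the ball of volume one, so that $r^s|v|^{-s}=e^{-(\frac12+x)u(v)}$. Put $Z_\pm(x)=r^s\zeta_{\Lambda_\pm}(s)$. By \eqref{ewald}, $N(\Lambda)$ is the number of zeros of $Z_+$ in $[0,\frac12)$ plus the number of zeros of $Z_-$ in $(0,\frac12)$.

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$, and let $\chi(u)=\psi(U-u)$.

\begin{definition}
For a configuration $\omega$ let $F_\omega(x)=S_\omega\big(\chi(u)e^{-(\frac12+x)u}\big)$, continued meromorphically past its only pole, $x=\frac12$. The model for $Z_\pm$ is
\[
\Xi_\pm(x)=F_{\cP_\pm}(x)+e^{-2Tx}F_{\cP_\mp}(-x).
\]
\end{definition}

We work on $O(\ell)$ scales. Let $y_j=1.01^j/d$, $x_j=y_j-1/d$ and $\sigma_j=y_j^{-1/2}$. For the indices $j\ge0$ with $x_j<\frac12$, let $I_j=[x_j,x_{j+1})$ and let $D_j$ be the complex disc with center $x_j$ and radius $y_j/10$. On the concentric disc $2D_j$,
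\begin{equation}\label{scale}
\int_0^de^{-2u\Re x}du+d\,e^{-2T\Re x}\le C\sigma_j^2 .
\end{equation}
Let $m\ge0$ be the least integer such that both $\cP_\pm$ lie in $(-m,\infty)$. Then $\P(m>k)\le e^{-k}$ for integers $k\ge0$.

\begin{proposition}\label{coupling}
One can couple $\Lambda$ with $(\cP_+,\cP_-)$ so that, outside an event of probability $d^{-2/5+o(1)}$, we have $m\le\ell+1$ and
\[
|Z_\pm(x)-\Xi_\pm(x)|\le Cd^{-1/20}e^{2my_j}\sigma_j\qquad\text{for all $j$ and all $x\in D_j$}.
\]
\end{proposition}

\begin{proof}
We discard the event, of probability $O(1/d)$, that one of the four configurations $\omega_\pm,\cP_\pm$ meets $(-\infty,-\ell]$. We write $\|\cdot\|$ for the $L^2$ norm on the remaining event. Let $\Xi^\Lambda_\pm$ be defined as $\Xi_\pm$, with $\omega_\pm$ in place of $\cP_\pm$.

We first compare $Z_+$ with $\Xi^\Lambda_+$. Let $a(x)=\pi^{-s/2}\Gamma(\frac s2)r^{-s}$. By Stirling's formula,
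\begin{equation}\label{stirling}
a(x)=a(0)\exp\big(Tx+O(|x|+d|x|^2)\big),\qquad|x|\le1/4 .
\end{equation}
We have $|g_s|\le g_{\Re s}$, $|h_s|\le h_{\Re s}$ and $g_s+h_s=a(x)e^{-(\frac12+x)u}$. For real $s$, the function $g_s$ increases with $s$ and $h_s$ decreases. Comparing with $x=\pm d^{-1/2}$ we get
\begin{equation}\label{tails}
\begin{aligned}
|g_s|&\le Ca(0)e^{-u/2}e^{-(u-T)/\sqrt d}&&\text{if }\Re x\le d^{-1/2},\\
|h_s|&\le Ca(0)e^{-u/2}e^{(u-T)/\sqrt d}&&\text{if }\Re x\ge-d^{-1/2}.
\end{aligned}
\end{equation}
Put $e_s=(1-\chi)g_s-\chi h_s$. Then \eqref{ewald} becomes
\begin{equation}\label{diff}
Z_+(x)-\Xi^\Lambda_+(x)=\frac{\widetilde e_s(\Lambda)+\widetilde g_{d-s}(\Lambda^*)}{a(x)}-e^{-2Tx}F_{\omega_-}(-x).
\end{equation}
Let $x\in2D_j$. Applying \eqref{var} to the part $u>-\ell$, and bounding the integral over the rest directly, we have $\|F_{\omega_-}(-x)\|\le C\sqrt d\,e^{T\Re x}$.

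If $y_j\le\ell^2/d$, we substitute $\widetilde g_{d-s}(\Lambda^*)=\widetilde e_{d-s}(\Lambda^*)+a(-x)F_{\omega_-}(-x)$ in \eqref{diff}. By \eqref{tails}, $\|e_s\|_2+\|e_{d-s}\|_2\le Ca(0)d^{1/4}$. By \eqref{stirling}, $|a(x)|\ge ca(0)$ and $a(-x)/a(x)=e^{-2Tx}(1+O(\ell^4/d))$. So the norm of \eqref{diff} is at most $Cd^{1/4}\le C\ell d^{-1/4}\sigma_j$.

If $y_j>\ell^2/d$, then \eqref{tails} and $|g_{d-s}|\le g_{d/2}\le a(0)e^{-u/2}$ give
\[
\|\chi h_s\|_2+\|\widetilde g_{d-s}(\Lambda^*)\|\le Ca(0)\sqrt d ,
\]
while $\|(1-\chi)g_s\|_2\le a(\Re x)\sqrt d\,e^{-(U-1)\Re x}$. The convexity of $\log a$ gives $a(\Re x)\ge ca(0)e^{T\Re x}$, and the product formula for $\Gamma$ gives $|a(x)|\ge a(\Re x)e^{-d(\Im x)^2}$. Hence the norm of \eqref{diff} is at most
\[
C\sqrt d\,\exp\big(d(\Im x)^2-\tfrac d7\Re x\big)\le C\sqrt d\,e^{-dy_j/12}\le 1/d .
\]

The function \eqref{diff} is holomorphic in $2D_j$, so the square of its supremum on $D_j$ is at most four times its mean square on $2D_j$. By Chebyshev's inequality and symmetry, $|Z_\pm-\Xi^\Lambda_\pm|\le d^{-1/20}\sigma_j$ on every $D_j$, outside an event of probability $d^{-2/5+o(1)}$.

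Next we construct the coupling. Let $k^*=\lceil\ell\rceil+4$ and $\psi_k(u)=\psi(u+k)$ for $0\le k\le k^*$. By \eqref{scale}, the functions of $u$
\begin{equation}\label{families}
e^{-kx}\psi_k\chi\,e^{-(\frac12+x)u}\qquad\text{and}\qquad e^{-2Tx}\psi_k\chi\,e^{-(\frac12-x)u}
\end{equation}
have $\|\cdot\|_H\le C\sigma_j$ for $x\in2D_j$. We expand them in powers of $5(x-x_j)/y_j$. By Cauchy's estimates, the coefficients divided by $C\sigma_j$ are test functions. We keep those of order at most $2\ell$, for all $j$ and $k$, and we add the test functions $c(1-\psi_k)\psi_{k^*}$. This gives $n=O(\ell^3)$ test functions.

Let $\eta=d^{-1/4}$, let $E\subset\R^{2n}$ be closed, and let $E^\eta$ be its closed $\eta$-neighborhood in the maximum norm. Theorem \ref{poisson}, applied to a mollification of the indicator of $E^{\eta/2}$, gives
\[
\P(X\in E)\le\P(X'\in E^\eta)+\frac{Cn^2\ell}{\eta^2d}.
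\]
By Strassen's theorem \cite[Section 11.6]{Dud}, there is a coupling with $\|X-X'\|_\infty\le\eta$ outside an event of probability $d^{-1/2+o(1)}$. We extend it to $\Lambda$ and $\cP_\pm$ through conditional laws.

The supremum on $D_j$ of the contribution of the omitted Taylor terms has $L^2$ norm at most $C2^{-2\ell}\sigma_j$. So, outside another event of probability $O(1/d)$, the values of $S_{\omega_\pm}$ and $S_{\cP_\pm}$ at the functions \eqref{families} differ by at most $C\eta\sigma_j$ on $D_j$.

The function $(1-\psi_{m+1})\psi_{k^*}$ vanishes on $\cP_\pm$. Its sum over $\omega_\pm$ is then less than one, which forces $\omega_\pm\subset(-m-1,\infty)$. Thus $\psi_{m+2}=1$ on the four configurations, and inserting this factor does not change $\Xi^\Lambda_\pm-\Xi_\pm$. The case $k=m+2$ of \eqref{families} gives $|\Xi^\Lambda_\pm-\Xi_\pm|\le C\eta e^{2my_j}\sigma_j$ on $D_j$.
\end{proof}

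\subsection{The number of zeros}

Fix $0<\epsilon<1/100$ and let $u_1=\epsilon\ell$. We replace the points above $u_1$ by white noise. For $t\ge e^{u_1}$ put
\[
R_\pm(t)=2\#\{u\in\cP_\pm:e^{u_1}<e^u\le t\}-(t-e^{u_1}).
\]
By the Koml\'os--Major--Tusn\'ady theorem, in the form \cite[Lemma 3.1]{Kur}, there are Brownian motions $W_\pm$ such that
\[
\sup_t\frac{|R_\pm(t)-\sqrt2\,W_\pm(t-e^{u_1})|}{\log(2+t)}
\]
has a bounded exponential moment. We take the pairs $(R_+,W_+)$ and $(R_-,W_-)$ independent of each other and of the points below $u_1$. Integrating $t^{-1/2}$ against $dW_\pm(t-e^{u_1})$ up to $t=e^{u_1+u}$ defines Brownian motions $B_\pm(u)$. Observe that $B_+$, $B_-$ and $m$ are independent. Let
\[
G_\pm(x)=\sqrt2\int_0^\infty\chi(u_1+u)e^{-xu}dB_\pm(u),\qquad H_\pm(x)=\sqrt2\int_0^\infty e^{-xu}dB_\pm(u).
\]
The covariance of $\sqrt xH_\pm(x)$ is $2\sqrt{xx'}/(x+x')$. So, in the variable $t=\frac12\log x$, it is a copy of $Y$.

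Let $F^0_\pm$ be the contribution of $u\le u_1$ to $F_{\cP_\pm}$, and let
\[
\Phi_\pm(x)=e^{xu_1}\big(F^0_\pm(x)+e^{-2Tx}F_{\cP_\mp}(-x)\big).
\]
This function is independent of $B_\pm$. Outside an event of probability $O(1/d)$, we have on every $D_j$
\begin{gather}
|e^{xu_1}\Xi_\pm-G_\pm-\Phi_\pm|\le\ell^Cd^{-\epsilon/2},\label{kmt}\\
|G_\pm|\le\ell^C\sigma_j,\qquad |G_\pm-H_\pm|\le1/d\quad\text{if }y_j\ge\ell^2/d,\label{supG}\\
\Big|F^0_\pm(x)+\frac1{\frac12-x}\Big|\le\ell^Ce^{(\frac12+\Re x)m},\qquad|e^{-Tx}F_{\cP_\pm}(-x)|\le\ell^C\sqrt d.\label{supF}
\end{gather}
Indeed, \eqref{kmt} is an integration by parts. For the rest, we may assume that $m\le\ell+1$ and that there are at most $\ell$ points with $u\le0$, and these are bounded one by one. If $f$ has norm at most one in both $L^\infty$ and $L^2(e^udu)$, then $\E e^{|S_{\cP_\pm}(f)|/2}\le C$. The same holds for Gaussian variables of variance at most one. Since the exponential of the modulus of a holomorphic function is subharmonic, such bounds on $2D_j$ control the supremum on $D_j$, and Markov's inequality concludes.

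We call an index $j$ \emph{interior} if $e^{\sqrt\ell}/d\le y_j\le e^{-\sqrt\ell-m}$. For such $j$, the estimates above and Proposition \ref{coupling} give
\begin{equation}\label{interior}
|e^{xu_1}\Xi_\pm-H_\pm|+|e^{xu_1}Z_\pm-H_\pm|\le e^{-\sqrt\ell/3}\sigma_j\qquad\text{on }D_j .
\end{equation}
Let $N_\pm$ be the number of zeros of $H_\pm$ in the union of the interior intervals $I_j$.

\begin{proposition}\label{count}
For fixed $\epsilon$, outside an event of probability $d^{-2/5+o(1)}$, we have $N(\Lambda)\ge N_++N_--C\epsilon\ell$ and, if $m\le\log\ell$, also $N(\Lambda)\le N_++N_-+C\epsilon\ell$.
\end{proposition}

\begin{proof}
We treat each sign separately and drop it from the notation. The spectral density of $Y$ is continuous and positive. By Ingham's inequality \cite{Ing}, the covariance matrix of $Y$ on any $\delta$-separated set is therefore at least $c_\delta$ times the identity.

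\emph{Most interior intervals contain as many zeros of $Z$ as of $H$.} Divide each $I_j$ into $n=\lceil e^{\sqrt\ell/8}\rceil$ equal cells. Call an interior index $j$ bad if $|H|\le n^{-3/2}\sigma_j$ at an endpoint of some cell. For $K$ endpoints taken from pairwise non-adjacent intervals, the joint density of the values $H/\sigma_j$ is at most $C^K$. So the probability of finding $K$ pairwise non-adjacent bad indices is at most $(C\ell n^{-1/2})^K$. This is less than $1/d$ for $K=\lceil20\sqrt\ell\rceil$, and we may assume that there are $O(\sqrt\ell)$ bad indices.

By \eqref{supG}, \eqref{interior} and Cauchy's estimates, the second derivatives of $H$ and of $e^{xu_1}Z$ are at most $\ell^C\sigma_j/y_j^2$ on an interior interval. If one of these functions has two zeros in a cell, its modulus at the endpoints is at most $\ell^Cn^{-2}\sigma_j$. By \eqref{interior}, this cannot happen if $j$ is not bad, and in that case the two functions have the same signs at all the endpoints. Hence they have the same number of zeros in $I_j$.

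\emph{A few intervals cannot contain many zeros.} Let $k=\lceil16/\epsilon\rceil$ and consider the grid $(\lambda_i-1)/d$, where $\lambda_i=1.01^{i/k}$, $i\ge0$. It has $k$ points in each $I_j$. As $\chi(u_1+u)=1$ for $u\le d/10$,
\begin{equation}\label{riesz}
\operatorname{Var}\sum_ia_i\sqrt{\frac{\lambda_i}d}\,G\Big(\frac{\lambda_i-1}d\Big)\ge2\int_0^{1/10}\Big|\sum_ia_i\sqrt{\lambda_i}\,e^{-\lambda_it}\Big|^2dt\ge c_k\sum_ia_i^2 .
\end{equation}
Let us justify the last inequality, which does not involve $d$. The integral over $(0,\infty)$ is the covariance form of $Y$ on a separated set, so it is bounded below on square summable sequences. The part over $(1/10,\infty)$ is a compact form. It is then enough to see that the part over $(0,1/10)$ vanishes only for $a=0$, and this holds because the sum is analytic in $t>0$.

We omit the grid point nearest to $\frac12$, and let $M_j$ be the maximum of $|G+\Phi|/\sigma_j$ over the grid points in $I_j$. By \eqref{riesz}, the vector of the values $G/\sigma_j$ has the law of an independent sum of a Gaussian vector and of i.i.d.\ Gaussian variables of variance $c_k$. As $\Phi$ is independent of $G$ and $k/2<k-1$, every set of indices $\cJ$ satisfies
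\[
\E\prod_{j\in\cJ}\min(1,M_j)^{-k/2}\le C_k^{\#\cJ}.
\]
There are $d^{o(1)}$ sets with $\#\cJ\le\ell^{3/4}$. So, outside an event of probability $1/d$, all of them satisfy
\begin{equation}\label{small}
\prod_{j\in\cJ}\min(1,M_j)\ge d^{-\epsilon/4}.
\end{equation}
In particular, every $M_j$ is at least $d^{-\epsilon/4}$.

Suppose that $m\le\log\ell$. By Proposition \ref{coupling} and \eqref{kmt}, $|e^{xu_1}Z-G-\Phi|\le d^{-\epsilon/3}\sigma_j$ on $D_j$. Consider the holomorphic function $(\frac12-x)e^{xu_1}Z(x)/\sigma_j$. Its modulus is at least $c_kM_j$ somewhere in $I_j$. By \eqref{supG}, \eqref{supF} and \eqref{scale}, it is at most $\ell^Ce^{2y_ju_1}$ on $D_j$. Since $I_j\subset\frac1{10}D_j$, Jensen's inequality bounds the number of zeros of $Z$ in $I_j$ by
\[
C\big(\log\ell+y_ju_1+\log^+(1/M_j)\big)+C_k .
\]
We have $\sum_jy_j\le C$. So \eqref{small} shows that any $\ell^{3/4}$ of the intervals contain at most $C\epsilon\ell$ zeros of $Z$. The same argument, with $\Phi=0$ and \eqref{supG}, shows that any $\ell^{3/4}$ interior intervals contain at most $C\epsilon\ell$ zeros of $H$, whatever the value of $m$.

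The lower bound follows from the statement for $H$, applied to the bad indices. The upper bound follows from the statement for $Z$, applied to the indices that are bad or not interior, of which there are $O(\sqrt\ell)$ when $m\le\log\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, except for the lower bound at $z=0$]
Given $m$, the variables $N_\pm$ are independent copies of $\nu(\tau)$, with
\[
\tau=\tfrac12(\ell-m-2\sqrt\ell)_++O(1).
\]
Since $\P(m\le\log\ell)\to1$ and $\epsilon$ is arbitrary, Proposition \ref{count} gives $N/\ell\to1/\pi$ in probability.

Let $0<z<1$. By Proposition \ref{count} and \eqref{ftz},
\begin{align*}
\E z^N&\le z^{-C\epsilon\ell}\,d^{-\gamma(z)+o(1)}\,\E e^{\gamma(z)m}+d^{-2/5+o(1)},\\
\E z^N&\ge z^{C\epsilon\ell}\big(d^{-\gamma(z)+o(1)}-d^{-2/5+o(1)}\big).
\end{align*}
Now $\gamma(z)\le\gamma(0)=\frac38<\frac25$. So $\E e^{\gamma(z)m}\le C$ and the last terms are negligible. Letting $\epsilon\to0$ we get \eqref{gamma}. Finally $\P(N=0)\le\E z^N$, and letting $z\to0$ gives $\P(N=0)\le d^{-3/8+o(1)}$.
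\end{proof}

\subsection{A lower bound for the probability of having no real zeros}

The last step uses Harris' inequality \cite[Theorem 20.4]{LP}: events for a Poisson process that are preserved under the removal of points are positively correlated.

\begin{proposition}
As $d\to\infty$, $\P(N(\Lambda)=0)\ge d^{-3/8-o(1)}$.
\end{proposition}

\begin{proof}
Let $E_j^\pm$ be the event that $\Xi_\pm\le-\sigma_j/\ell^2$ on $I_j\cap[0,\frac12)$. If $m=0$, all the $E_j^\pm$ occur, and the conclusion of Proposition \ref{coupling} holds, then $N(\Lambda)=0$. The events $E_j^\pm$ and $\{m=0\}$ are preserved under the removal of points. Let $\cJ$ be the set of indices that are interior when $m=0$. Then
\begin{equation}\label{harris}
\P(N=0)\ge\P\Big(\{m=0\}\cap\bigcap_{j\in\cJ,\,\pm}E_j^\pm\Big)\prod_{j\notin\cJ,\,\pm}\P(E_j^\pm)-d^{-2/5+o(1)}.
\end{equation}

We first show that $\P(E_j^\pm)\ge c$ for every $j$. Let $V(x)$ be the contribution of $u>0$ to the two terms of $\Xi_\pm(x)$. It is independent of the event $\{m=0\}$, which has probability $1/e$ and on which $\Xi_\pm\le V$ in $[0,\frac12)$. For $x\in I_j$,
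\[
\E V=0,\qquad\E V^2\ge c\sigma_j^2,\qquad\E V^4\le C\sigma_j^4,\qquad\E(V')^2\le C\sigma_j^2/y_j^2 .
\]
The first three relations give $\E\max(-V,0)\ge c\sigma_j$, and then $\P(V(x)\le-c\sigma_j)\ge c$ by the Paley--Zygmund inequality. By the fourth relation, a bound of the same form holds for the supremum of $V$ on any subinterval of length $c'y_j$, if $c'$ is small. A bounded number of these cover $I_j$, and Harris' inequality gives $\P(E_j^\pm)\ge c$. There are $O(\sqrt\ell)$ indices outside $\cJ$, so the product in \eqref{harris} is $d^{-o(1)}$.

Now let $I=\bigcup_{j\in\cJ}I_j$. Let $p_0$ be the probability that $H_+<0$ on $I$, and let $p_1$ be the probability that $\sqrt xH_+(x)\le-1/\ell$ on $I$. By \eqref{ftz} and symmetry, $p_0=d^{-3/16+o(1)}$. Adding to $B_+$ the drift $-\ell^{-1}u^{-1/2}1_{[1,d]}(u)$ lowers $\sqrt xH_+(x)$ by $(\sqrt{2\pi}+o(1))/\ell$ on $I$. The square of the $L^2$ norm of this drift is $1/\ell$. By the Cameron--Martin formula and H\"older's inequality, $p_0\le2p_1^{1-1/\ell}$, and so $p_1\ge d^{-3/16-o(1)}$.

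By \eqref{interior} and the independence of $B_+$, $B_-$ and $m$, the first probability on the right of \eqref{harris} is at least $p_1^2/e-d^{-2/5+o(1)}\ge d^{-3/8-o(1)}$. This proves the proposition and completes the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}
Allowing a few zeros does not change the exponent. Since $\P(N\le k)\le z^{-k}\E z^N$, we have $\P(N\le k)=d^{-3/8+o(1)}$ whenever $0\le k=o(\log d)$.

For any fixed $\delta>0$, a sample of $d^{3/8+\delta}$ independent random lattices contains, with probability tending to one, a lattice for which the bound $C_{s,d}\le\zeta_\Lambda(s)$ is negative for all $0<s<d$, like the determinantal bound of \cite{MOC}. Our argument does not exhibit such a lattice, and it does not decide whether $d^{3/8}\P(N=0)$ has a limit.
\end{remark}

\end{document}
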